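# A Nonmonotonic Trust Region Algorithm with Line Search for Arbitrary Secant Matrices: a Sharp Square-Dini Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mo, Yan and Liu proved that a nonmonotone trust region method with line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded, the model Hessians are bounded and the gradient is Lipschitz continuous. We relax all three assumptions at once, for truncated conjugate gradient steps and a radius proportional to the last accepted step. The model Hessians may be any symmetric matrices that satisfy the secant equation after each accepted step, with no bound on their size or growth. Consider the functions on $R^n$ that are bounded below and whose gradient has modulus of continuity $O(\omega)$. We prove that $\liminf\|g_k\|=0$ for all these functions and matrices if and only if $n\le2$ or $\int_0^1\omega(t)^2t^{-1}dt<\infty$. With the usual rule, which never reduces the radius after an accepted step, convergence can fail for every non-Lipschitz modulus when $n\ge2$.

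**Key words:** unconstrained optimization, nonmonotonic trust region, line search, secant equation, truncated conjugate gradients, global convergence

## 1 Introduction

We study the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable and may be nonconvex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean.

A trust region method obtains its trial step $s_k$ from the subproblem

$$\min\ m_k(s)=f_k+g_k^Ts+\tfrac12s^TB_ks,\qquad\text{s.t. }\|s\|\le\Delta_k,\tag{1.2}$$

with $B_k$ symmetric [1]. Nocedal and Yuan [2] added a line search after each rejected step. Grippo et al. [3] and Deng et al. [4] allowed the function values to increase. Mo, Yan and Liu [5] combined these ideas with a reference value adapted from Dai and Zhang [6]. Their steps satisfy

$$\|B_ks_k+g_k\|\le\zeta\|g_k\|,\qquad m_k(0)-m_k(s_k)\ge\delta\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\},\tag{1.3}$$

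with $\zeta,\delta\in(0,1)$. Theorem 3.1 of [5] gives $\liminf\|g_k\|=0$ if the level set is bounded, $\{B_k\}$ is bounded and $\nabla f$ is Lipschitz continuous.

The difficulty with this theorem is that quasi-Newton matrices are not known to be bounded. The standard remedy, due to Powell [7] and Toint [8], is the growth condition

$$\sum_k\frac1{1+\max_{j\le k}\|B_j\|}=\infty.\tag{1.4}$$

Recent analyses of unbounded model Hessians also restrict $\|B_k\|$, either through an iteration count [9, 10] or through $\|g_k\|$ [11]. The secant equation $B_{k+1}s_k=y_k$ implies none of these restrictions. The usual proofs of (1.4) for particular updates rely on a Lipschitz gradient, and often on convexity or safeguards as well [1, Section 8.4]. Without a Lipschitz gradient, even $\|y_k\|/\|s_k\|$ may be unbounded. In their line search forms, BFGS and DFP can actually fail to converge [12, 13].

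In this paper the trial step is computed by the truncated conjugate gradient method of Steihaug [14] and Toint [15]. After an accepted step, the radius is a multiple of the step length, as in Moré [16]. We determine exactly how much smoothness makes the secant equation sufficient for $\liminf\|g_k\|=0$. Let $f$ be bounded below and let $\nabla f$ have modulus of continuity $\omega$. For $n\le2$ no condition on $\omega$ is needed. For $n\ge3$ the square-Dini condition

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty\tag{1.5}$$

is sufficient, and there is a counterexample for every modulus that violates it. Condition (1.5) holds for all Hölder moduli. For $\omega(t)=(\log(1/t))^{-a}$ near $0$, it holds exactly when $a>1/2$. The radius rule matters: with the rule of [5], there is a counterexample for every non-Lipschitz modulus and every $n\ge2$.

The main tool is Lemma 3.3. If $Bu$ is small on the scale of the step, then the conjugate gradient step is at least as steep as the direction $u$, with a gain quadratic in the angle between them. The secant equation provides such a direction, namely the previous step.

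All results assume exact arithmetic. Skipped updates are not covered in general, and no complexity bound is claimed. The counterexamples use specially chosen positive definite secant matrices, not a particular update formula.

Section 2 states the algorithm. Sections 3 and 4 treat global and local convergence. Section 5 contains the counterexamples.

## 2 Algorithm

At iteration $k$ we apply the following procedure [14, 15] with $g=g_k$, $B=B_k$ and $\Delta=\Delta_k$.

**Procedure 2.1** Set $z_0=0$, $w_0=g$, $q_0=-g$. For $j=0,1,\dots$:

(a) If $q_j^TBq_j>0$, set $\alpha_j=\|w_j\|^2/q_j^TBq_j$. If $q_j^TBq_j\le0$ or $\|z_j+\alpha_jq_j\|\ge\Delta$, return the *boundary step* $s=z_j+\tau q_j$ with $\tau>0$ and $\|s\|=\Delta$.

(b) Set $z_{j+1}=z_j+\alpha_jq_j$ and $w_{j+1}=w_j+\alpha_jBq_j$. If $\|w_{j+1}\|\le\zeta_k\|g\|$, return the *interior step* $s=z_{j+1}$.

(c) Set $q_{j+1}=-w_{j+1}+(\|w_{j+1}\|^2/\|w_j\|^2)q_j$.

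The test in (b) is the residual test in (1.3). The tolerances satisfy

$$\psi(\|g_k\|)\le\zeta_k\le\zeta<1\tag{2.1}$$

for some positive nondecreasing function $\psi$ on $(0,\infty)$. Examples are $\zeta_k=\zeta$ and $\zeta_k=\min\{\zeta,\|g_k\|\}$.

For a fixed integer $M\ge0$, the reference value $f_k^r$ is any number with

$$f_k\le f_k^r\le F_k:=\max\{f_j:\max(0,k-M)\le j\le k\}.\tag{2.2}$$

The trial step is judged by the ratio

$$r_k=\frac{f_k^r-f(x_k+s_k)}{m_k(0)-m_k(s_k)}.\tag{2.3}$$

If it is rejected, we proceed as in [5]. We choose a direction $d_k$ and a stepsize $\lambda_k>0$ with

$$g_k^Td_k\le-a_1\|g_k\|^2,\qquad\|d_k\|\le a_2\|g_k\|,\tag{2.4}$$

$$f(x_k+\lambda_kd_k)\le f_k^r+\theta\lambda_kg_k^Td_k,\qquad\nabla f(x_k+\lambda_kd_k)^Td_k\ge\sigma g_k^Td_k.\tag{2.5}$$

Every Wolfe stepsize satisfies (2.5), so $\lambda_k$ exists when $f$ is bounded below.

**Algorithm 2.1**

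**Step 0** Choose $x_0$, a symmetric $B_0$, $\Delta_0>0$, and constants $0<c_0<1$, $0<c_2<c_3<1<c_4\le c_1$, $0<\theta<\sigma<1$, $0<a_1\le a_2$. Set $k=0$.

**Step 1** If $g_k=0$, stop.

**Step 2** Choose $\zeta_k$ and $f_k^r$ satisfying (2.1) and (2.2).

**Step 3** Compute $s_k$ by Procedure 2.1.

**Step 4** If $r_k\ge c_0$, set $x_{k+1}=x_k+s_k$, choose

$$c_4\|s_k\|\le\Delta_{k+1}\le c_1\|s_k\|,\tag{2.6}$$

and go to Step 6.

**Step 5** Set $x_{k+1}=x_k+\lambda_kd_k$ according to (2.4) and (2.5). Choose $\Delta_{k+1}\in[c_2\|s_k\|,c_3\Delta_k]$.

**Step 6** Choose a symmetric $B_{k+1}$, increase $k$ by one, and go to Step 1.

**Remark 2.1** In [5], the rule $\Delta_{k+1}\in[\Delta_k,c_1\Delta_k]$ takes the place of (2.6).

**Remark 2.2** The reference value of [5] has positive integer parameters $W,\mu,\upsilon$ and a constant $\gamma_1\ge1$. Let $f_k^{\max}$ be the largest of the last $W+1$ function values, $f_k^{\min}$ the best value so far, and $f_k^c$ the largest value from the best point onward. A *restart* occurs when $\mu$ consecutive iterations since the previous restart have produced no new best value. One takes $f_0^r=f_0$, and then:

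- At a restart, $f_k^r=f_k^c$ if $f_k^{\max}-f_k^{\min}>\gamma_1(f_k^c-f_k^{\min})$, and $f_k^r=f_k^{\max}$ otherwise.
- If more than $\upsilon$ iterations have passed without a restart and $f_{k-1}^r>f_k^{\max}>f_k$, then $f_k^r=f_k^{\max}$.
- In all other cases $f_k^r=f_{k-1}^r$.

## 3 Global convergence

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. It satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

**Assumption 3.1** $f$ is bounded below.

**Assumption 3.2** $\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$, where $\omega$ is a modulus.

**Assumption 3.3** There is a constant $\Lambda$ such that $\|B_{k+1}s_k\|\le\Lambda(\|y_k\|+\|s_k\|)$ whenever $s_k$ is accepted.

The secant equation gives Assumption 3.3 with $\Lambda=1$. Thus the PSB update is covered, and so are BFGS, DFP, SR1 and their limited memory forms as long as each update is defined and performed. To keep BFGS or DFP matrices positive definite when $y_k^Ts_k\le0$, one may replace $y_k$ by $y_k+(1-y_k^Ts_k/\|s_k\|^2)s_k$, in the spirit of Li and Fukushima [17]. The assumption still holds. It also holds for every bounded sequence $\{B_k\}$.

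**Lemma 3.1** The rule in Remark 2.2 satisfies (2.2) with $M=W+\upsilon+\mu$.

**Proof** Each of $f_k^c$, $f_k^{\max}$ and $f_{k-1}^r$ is at least $f_k$, the last by Steps 4 and 5. Hence $f_k^r\ge f_k$.

Call $k$ *anchored* if $f_k^r\le f_k^{\max}$. The index $0$ is anchored, and so is every restart because $\gamma_1\ge1$. At an unanchored index, $f_k^r=f_{k-1}^r$.

Suppose that $\upsilon+\mu$ consecutive indices are unanchored. None of them is a restart, so each of the last $\mu$ must have $f_k=f_k^{\max}\ge f_{k-1}$. These $\mu$ iterations produce no new best value and force a restart, a contradiction. Thus $f_k^r\le f_j^{\max}$ for some $j\in[k-\upsilon-\mu,k]$. ∎

The next two lemmas concern one call of Procedure 2.1. Let $q_J$ be the last direction used. Put $J'=J$ for a boundary step and $J'=J+1$ for an interior step. Write

$$\hat q_i=\frac{q_i}{\|q_i\|},\qquad s=\sum_{i=0}^J\ell_i\hat q_i\quad(\ell_i>0),\qquad h_i=\Big(\sum_{j=0}^i\|w_j\|^{-2}\Big)^{-1/2}\quad(i\le J'),$$

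with $h_{J+1}=0$ if $w_{J+1}=0$. Fix any $\kappa$ with $0<\kappa\le\zeta_k/\sqrt n$.

Lemma 3.2 collects consequences of the classical identities of Hestenes and Stiefel [18]. The vectors $\bar z_i$ in it are those of minimal residual smoothing [19].

**Lemma 3.2** For $i\le J$ we have $-g^T\hat q_i=h_i\ge\kappa\|g\|$. Moreover,

$$s^TBs\le-g^Ts,\qquad m_k(0)-m_k(s)\ge-\tfrac12g^Ts\ge\tfrac12\kappa\|g\|\|s\|.\tag{3.1}$$

For $i\le J'$, the vector $\bar z_i=\sum_{j<i}(1-h_i^2/h_j^2)\ell_j\hat q_j$ satisfies

$$\|g+B\bar z_i\|=h_i,\qquad\text{and}\qquad g+B\bar z_i=-h_i\hat q_i\ \text{ if }i\le J.\tag{3.2}$$

**Proof** The residuals $w_j=g+Bz_j$ are mutually orthogonal, and the directions $q_j$ are $B$-conjugate. The recursion (c) gives

$$q_i=-\|w_i\|^2\sum_{j\le i}\frac{w_j}{\|w_j\|^2}.\tag{3.3}$$

Therefore $-g^Tq_i=\|w_i\|^2$ and $\|q_i\|=\|w_i\|^2/h_i$, so $-g^T\hat q_i=h_i$. The orthogonal vectors $w_0,\dots,w_J$ all have norm greater than $\zeta_k\|g\|$. Hence $J<n$ and $h_i\ge\kappa\|g\|$ for $i\le J$. It follows that $-g^Ts=\sum\ell_ih_i\ge\kappa\|g\|\|s\|$.

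Put $\tau_i=\ell_i/\|q_i\|$. By (a), $\tau_iq_i^TBq_i\le\|w_i\|^2$ for every $i\le J$. Conjugacy gives $s^TBs\le\sum\tau_i\|w_i\|^2=-g^Ts$, and (3.1) follows.

If $w_i\ne0$, then $\bar z_i$ is the convex combination $\sum_{j\le i}h_i^2\|w_j\|^{-2}z_j$. Thus $g+B\bar z_i=h_i^2\sum_{j\le i}w_j/\|w_j\|^2$, and (3.2) follows from orthogonality and (3.3). If $w_i=0$, then $i=J+1$, $\bar z_i=s$ and $g+Bs=0$. ∎

**Lemma 3.3** Let $\hat s=s/\|s\|$, and let $u$ be a unit vector with

$$\|Bu\|\,\|s\|\le\tfrac14\kappa^2\|g\|.\tag{3.4}$$

Then

$$-g^T(\hat s-u)\ge\tfrac1{16}\kappa\|g\|\,\|\hat s-u\|^2.\tag{3.5}$$

If $s$ is an interior step, then also

$$-g^T(\hat s-u)\ge\tfrac18\kappa^3\|g\|.\tag{3.6}$$

**Proof** Put

$$S=\sum_{i\le J}\ell_i,\qquad\pi_i=\frac{\ell_i}S,\qquad\bar h=\sum_{i\le J}\pi_ih_i=\frac{-g^Ts}S,\qquad D=\bar h-h_{J'},\qquad a=-g^Tu.$$

The $h_i$ decrease, so $D\ge0$. From $\|s\|\le S$ we get $\bar h-a\le-g^T(\hat s-u)$. It therefore suffices to bound $\bar h-a$ from below. From $\bar h\ge\kappa\|g\|$ we get $S\le\|s\|/\kappa$.

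For $j<i\le J'$,

$$0\le1-\frac{h_i^2}{h_j^2}\le\frac{2(h_j-h_i)}{h_j}\le\frac{2(h_j-h_{J'})}{\kappa\|g\|}.$$

Hence $\|\bar z_i\|\le2SD/(\kappa\|g\|)\le2\|s\|D/(\kappa^2\|g\|)$. By (3.4) and the symmetry of $B$, $|u^TB\bar z_i|\le D/2$. Thus

$$a\le-u^T(g+B\bar z_i)+D/2\qquad(i\le J').\tag{3.7}$$

For $i=J'$, (3.2) and (3.7) give $a\le h_{J'}+D/2=\bar h-D/2$, that is,

$$D\le2(\bar h-a).\tag{3.8}$$

For $i\le J$ they give

$$a\le h_iu^T\hat q_i+D/2=h_i-\tfrac12h_i\|\hat q_i-u\|^2+D/2.$$

Average with the weights $\pi_i$, and use convexity and (3.8):

$$\tfrac12\kappa\|g\|\,\|s/S-u\|^2\le\tfrac12\sum\pi_ih_i\|\hat q_i-u\|^2\le\bar h-a+D/2\le2(\bar h-a).$$

Since $\hat s$ is the unit vector nearest to $s/S$, we have $\|\hat s-u\|\le2\|s/S-u\|$. This proves (3.5).

For an interior step, $\|w_{J+1}\|\le\|g\|\le h_J/\kappa$. Therefore

$$h_{J+1}\le h_J(1+\kappa^2)^{-1/2}\le h_J(1-\kappa^2/4).$$

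So $D\ge h_J-h_{J+1}\ge\kappa^3\|g\|/4$, and (3.8) gives (3.6). ∎

**Lemma 3.4** Suppose that Assumptions 3.1 and 3.2 hold and that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then all but finitely many trial steps are accepted, and $\sum\|s_k\|<\infty$.

**Proof** Take $\kappa=\psi(\varepsilon)/\sqrt n$. Choose $\ell>0$ with

$$\omega(\ell)<\min\{\kappa\varepsilon/2,\ (1-\sigma)a_1\varepsilon/a_2\}.$$

Call iteration $k$ *short* if $s_k$ is accepted and $\|s_k\|\le\ell$, and *long* otherwise. At a short iteration, (3.1) gives

$$f_{k+1}\le f_k+g_k^Ts_k+\omega(\ell)\|s_k\|\le f_k-\tfrac12\kappa\varepsilon\|s_k\|.\tag{3.9}$$

At a long accepted iteration, (3.1) gives $f_{k+1}\le F_k-c_0\kappa\varepsilon\ell/2$.

At a rejected iteration, (2.4) and the second inequality in (2.5) give $\omega(\|\lambda_kd_k\|)\ge(1-\sigma)a_1\varepsilon/a_2$. Hence $\|\lambda_kd_k\|>\ell$, and the first inequality in (2.5) gives $f_{k+1}\le F_k-\theta a_1\varepsilon\ell/a_2$.

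So there is $\eta>0$ such that $f_{k+1}\le F_k-\eta$ at every long iteration. The sequence $\{F_k\}$ is nonincreasing, and short iterations decrease $f$. By induction, if $k$ is long then $f_j\le F_k-\eta$ for all $j>k$, and hence $F_{k+M+1}\le F_k-\eta$. Since $f$ is bounded below, there are finitely many long iterations. Summing (3.9) over the later iterations completes the proof. ∎

**Theorem 3.1** Suppose that Assumptions 3.1–3.3 hold, and that $n\le2$ or $\omega$ satisfies (1.5). Then Algorithm 2.1 either stops at a stationary point or satisfies

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof** Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$. Take $\kappa=\psi(\varepsilon)/\sqrt n$, and put $t_k=\|s_k\|$ and $u_k=s_k/t_k$. All indices below are sufficiently large.

By Lemma 3.4, every step is accepted, $t_k\to0$, and $\{x_k\}$ converges. So $g_k\to g_*\ne0$. A boundary step has $t_k\ge c_4t_{k-1}$ by (2.6). Hence there are infinitely many interior steps.

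By (2.6) and Assumption 3.3,

$$\|B_ku_{k-1}\|\,t_k\le c_1\|B_ks_{k-1}\|\le c_1\Lambda\big(\omega(t_{k-1})+t_{k-1}\big)\to0.$$

Lemma 3.3 therefore applies with $u=u_{k-1}$. Put $v_k=u_k-u_{k-1}$, $c=\kappa\varepsilon/16$ and $c'=\kappa^3\varepsilon/8$. Then

$$-g_k^Tv_k\ge c\|v_k\|^2,\qquad\text{and}\qquad-g_k^Tv_k\ge c'\ \text{ if }s_k\text{ is interior}.\tag{3.10}$$

Let $A_k=-g_*^Tu_k$ and $e_k=\|g_k-g_*\|$. Then $e_k\to0$, and $0<\kappa\varepsilon-e_k\le A_k\le\|g_*\|$.

*Case 1: (1.5) holds.* Let $j<k$ be consecutive indices of interior steps. The steps between them are boundary steps, so $t_i\ge c_4t_{i-1}$ for $j<i<k$. With $C=c_4/(c_4-1)$, this gives

$$\|x_i-x_j\|\le Ct_{i-1}\le Ct_{k-1}c_4^{-(k-i)}\qquad(j<i\le k).$$

Since $\omega$ is nondecreasing,

$$\sum_{j<i\le k}\|g_i-g_j\|^2\le\sum_{l\ge0}\omega(Ct_{k-1}c_4^{-l})^2\le\frac1{\log c_4}\int_0^{c_4Ct_{k-1}}\frac{\omega(t)^2}t\,dt.$$

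The right-hand side tends to $0$ as $j\to\infty$.

For $j<i<k$, the first inequality in (3.10) gives

$$-g_j^Tv_i\ge c\|v_i\|^2-\|g_i-g_j\|\|v_i\|\ge-\frac{\|g_i-g_j\|^2}{4c}.$$

The second gives $-g_j^Tv_k\ge c'-2\|g_k-g_j\|$. Adding these inequalities, we obtain $-g_j^T(u_k-u_j)\ge c'-o(1)$. Therefore

$$A_k-A_j\ge c'-o(1)-2e_j\ge c'/2.$$

So $A_k\to\infty$ along the interior steps, which contradicts $A_k\le\|g_*\|$.

*Case 2: $n\le2$.* By (3.10), $A_k-A_{k-1}\ge c\|v_k\|^2-e_k\|v_k\|$. Let $K=\{k:A_k<A_{k-1}\}$. For $k\in K$ it follows that

$$0<\|v_k\|<e_k/c,\qquad|g_*^Tv_k|\le e_k\|v_k\|.$$

Also $u_k^Tv_k=\|v_k\|^2/2$.

If $K$ is infinite, the components of both $g_*$ and $u_k$ along $v_k/\|v_k\|$ tend to $0$ on $K$. Because $n\le2$ and $A_k>0$, this forces $A_k\to\|g_*\|$ on $K$. Outside $K$ the sequence does not decrease, so the whole sequence $\{A_k\}$ converges. If $K$ is finite, it converges by monotonicity.

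However, $A_k-A_{k-1}\ge c'-2e_k$ at infinitely many interior steps. This is a contradiction. ∎

**Corollary 3.1** Under the hypotheses of Theorem 3.1, every infinite run with $M=0$ satisfies $\lim\|g_k\|=0$.

**Proof** We use the standard argument for monotone methods [1, Section 6.4]. Fix $\varepsilon>0$. By (3.1), (2.4) and (2.5), there is $c>0$ such that $f_i-f_{i+1}\ge c\|x_{i+1}-x_i\|$ whenever $\|g_i\|\ge\varepsilon$. If $\|g_k\|\ge2\varepsilon$, let $j>k$ be the first index with $\|g_j\|<\varepsilon$. Then

$$\varepsilon\le\omega(\|x_k-x_j\|)\le\omega\big((f_k-f_j)/c\big).$$

Since $\{f_k\}$ converges, this is possible for only finitely many $k$. ∎

**Remark 3.1** Fix $\beta>0$. Theorem 3.1 remains true if, at iterations with $\|B_k\|\le\beta$, one may instead use any radius and any step in the trust region satisfying (1.3). Indeed, when $\|g_k\|\ge\varepsilon$, such a step has $\Delta_k\ge\|s_k\|\ge(1-\zeta)\varepsilon/\beta$. Its predicted reduction is then at least $\delta(1-\zeta)\varepsilon^2/\beta$. These iterations can be counted as long in Lemma 3.4, and the rest of the proof is unchanged. In this form the theorem contains Theorem 3.1 of [5].

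**Remark 3.2** For positive semidefinite matrices, Theorem 3.1 also holds without the line search, that is, if a rejection keeps $x_k$, $B_k$ and $\zeta_k$ and only reduces the radius as in Step 5.

To see this, require in Lemma 3.4 also that $\omega(\ell/c_2)\le(1-c_0)\kappa\varepsilon$. The predicted reduction is at most $-g_k^Ts_k$, so every trial step with $\|s_k\|\le\ell/c_2$ is accepted. After a rejection, the next trial step is either unchanged or has length $\Delta_{k+1}>\ell$. Each run of rejections is therefore finite and ends with a long accepted step. Rejections do not change $f$, so there are again finitely many long accepted steps, and hence finitely many rejections.

## 4 Local convergence

The radius rule (2.6) does not slow down the final phase. The proof follows the classical pattern of [14, 20].

**Assumption 4.1** $x_k\to x^*$, where $\nabla f(x^*)=0$, $f$ is twice continuously differentiable near $x^*$, and $H=\nabla^2f(x^*)$ is positive definite.

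**Assumption 4.2** $\zeta_k\to0$ and $\|(B_k-H)s_k\|=o(\|s_k\|)$.

**Theorem 4.1** Under Assumptions 4.1 and 4.2, all but finitely many steps are interior and accepted, and $x_k\to x^*$ Q-superlinearly. The convergence is Q-quadratic if, in addition, $B_k=\nabla^2f(x_k)$, the Hessian is Lipschitz continuous near $x^*$, and $\zeta_k=O(\|g_k\|)$.

**Proof** By (3.1), there is $c>0$ with $c\|s_k\|^2\le s_k^TB_ks_k\le-g_k^Ts_k$ for large $k$. Thus $\|s_k\|\le\|g_k\|/c\to0$, and the predicted reduction is at least $c\|s_k\|^2/2$. Since $f(x_k+s_k)-m_k(s_k)=o(\|s_k\|^2)$, all late steps are accepted. By (2.6), infinitely many of them are interior.

For a late interior step, $\|g_k\|\le\|B_ks_k\|/(1-\zeta)=O(\|s_k\|)$, and

$$\|g_{k+1}\|\le\zeta_k\|g_k\|+\|y_k-B_ks_k\|=o(\|s_k\|).\tag{4.1}$$

Hence $\|s_{k+1}\|\le\|g_{k+1}\|/c<\Delta_{k+1}$, and the next step is interior too. So (4.1) holds for all large $k$, and $\|g_{k+1}\|=o(\|g_k\|)$. Under the additional hypotheses, the middle expression in (4.1) is $O(\|g_k\|^2)$. Finally, $\|g_k\|$ and $\|x_k-x^*\|$ are comparable. ∎

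## 5 Counterexamples

We now show that (1.5) cannot be weakened when $n\ge3$, and that (2.6) cannot be replaced by the rule of [5].

Fix a modulus $\omega$, take $\zeta_k=\zeta$, and let $\vartheta^*=\operatorname{arccot}\zeta\in(0,\pi/2)$. The radius rule will be either $\Delta_{k+1}=c_1\|s_k\|$ or $\Delta_k\equiv1$. Every step will pass the monotone acceptance test, so the choice of $f_k^r$ is irrelevant.

Call the state of the algorithm *admissible* if the current gradient is $-p$ with $\|p\|=1$, and either $k=0$ or the preceding step $s$ and gradient difference $y$ satisfy

$$y^Ts>0,\qquad\vartheta^*<\angle(p,s)<\pi/2.$$

Given $\gamma,R\in(0,1]$, a *round* from an admissible state consists of steps $s^0,\dots,s^{N-1}$ and prescribed gradients $-p_0=-p,\,-p_1,\dots,-p_N$ at the successive points, with the following properties.

(i) The step lengths are nondecreasing, their sum is at most $R$, and $\angle(p,s^i)\le\vartheta^*$.

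(ii) $\|p_i-p\|\le4c_1\gamma\,\omega(\|s^{i-1}\|)$ for $1\le i\le N$.

(iii) Procedure 2.1 returns $s^i$ for the gradient $-p_i$ and some positive definite matrix satisfying the secant equation for the preceding step, if there is one. The number $p^Ts^i$ is at least $c_0$ times the predicted reduction.

(iv) The final state is admissible.

The next lemma realizes rounds by adding cut-off linear functions. A similar interpolation is used in [13].

**Lemma 5.1** Suppose that a round exists for every admissible state and all $\gamma,R$. Then there is a function $f$ with bounded level sets, whose gradient has modulus $C\omega$ for some $C$, and a run on $f$ with positive definite secant matrices that converges to a nonstationary point.

**Proof** Start with a smooth coercive function that has a bounded Lipschitz gradient and is affine, with a unit gradient, near $x_0$. By concavity, a multiple of $\omega$ is a modulus for its gradient.

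Suppose that the function built so far is affine with gradient $-p$ near the current point $x^0$, and that the state is admissible. For round number $j$, take $\gamma=2^{-j}$. Take $R\le2^{-j}$ so small that the ball of radius $2R$ about $x^0$ lies in the affine region and contains no earlier iterate.

Let $x^{i+1}=x^i+s^i$ and $R_i=\frac13\|s^{i-1}\|\cos\vartheta^*$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes outside the unit ball. Add to the current function

$$\Phi_j(x)=\sum_{i=1}^N\chi\Big(\frac{x-x^i}{R_i}\Big)(p-p_i)^T(x-x^i).$$

By (i), $\|x^i-x^l\|\ge p^T(x^i-x^l)\ge3R_i$ for $l<i$, and the $R_i$ are nondecreasing. So the supports are disjoint, avoid $x^0$, and lie in the ball of radius $2R$.

The new function has gradient $-p_i$ near $x^i$, and its values at these points are unchanged. The actual decrease along $s^i$ is thus $p^Ts^i$, and every step is accepted by (iii). Values and gradients at earlier iterates are unaffected, so the construction can be repeated.

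By (ii) and concavity, $\|p-p_i\|\le C\gamma\omega(R_i)$, where $C$ denotes constants independent of $i$ and $j$. Between two points at distance $d$, the gradient of the $i$-th term changes by at most

$$C\gamma\,\omega(R_i)\min\{1,d/R_i\}\le C\gamma\,\omega(d).$$

At most two terms contribute for any two points, so $\nabla\Phi_j$ has modulus $C2^{-j}\omega$. Also $\Phi_j$ and $\nabla\Phi_j$ are uniformly $O(2^{-j})$.

Adding all the $\Phi_j$ gives the required function. The path has finite length, and the gradient has norm $1$ at the start of each round. Hence the iterates converge to a nonstationary point. ∎

**Lemma 5.2** Let $p,u$ be linearly independent unit vectors, and let $P$ be the orthogonal projector onto $\operatorname{span}\{p,u\}^\perp$. Let $b\in R^n$ and $\beta=b^Tp$. Suppose that $\alpha>0$ and $w\perp p$ satisfy

$$(p+w)^Tu=\alpha\beta,\qquad u^Tb>\alpha\beta^2.\tag{5.1}$$

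Put $e=b-\beta(p+w)$. For every $\epsilon>0$, the matrix

$$B=\frac{(p+w)(p+w)^T}\alpha+\frac{ee^T}{u^Tb-\alpha\beta^2}+\epsilon P\tag{5.2}$$

is positive definite and satisfies $Bu=b$. For $g=-p$ and $\Delta>\alpha$, Procedure 2.1 gives $z_1=\alpha p$ and $w_1=w$.

**Proof** We have $(p+w)^Tp=1$, $e^Tp=0$ and $e^Tu=u^Tb-\alpha\beta^2$. Hence $Bp=(p+w)/\alpha$ and $Bu=b$, which also gives $z_1$ and $w_1$. If $x^TBx=0$, then $x\in\operatorname{span}\{p,u\}$ and $e^Tx=(p+w)^Tx=0$, so $x=0$. ∎

**Lemma 5.3** From an admissible state, the step $s^0=tp$ satisfies (iii) for all sufficiently small $t>0$.

**Proof** If $k=0$, take $B_0=I/t$. Otherwise put $u=s/\|s\|$ and $b=y/\|s\|$, and let $v$ be the unit vector along $u-(u^Tp)p$. Apply Lemma 5.2 with $\alpha=t$ and

$$w=-\frac{u^Tp-t\beta}{u^Tv}\,v.$$

Condition (5.1) holds for small $t$, and $\|w\|\to\cot\angle(p,u)<\zeta$ as $t\to0$. So the procedure returns $tp$. The predicted reduction is $t/2$. ∎

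**Theorem 5.1** Let $n\ge3$, and suppose that $\omega$ violates (1.5). Then there is a function with bounded level sets, whose gradient has modulus $C\omega$, on which a run of Algorithm 2.1 with positive definite secant matrices converges to a nonstationary point.

**Proof** Take $\Delta_{k+1}=c_1\|s_k\|$. By Lemma 5.1 it suffices to construct a round. The round begins with a very short step along $p$, after which the directions spiral slowly away from $p$.

*The steps.* Choose $0<r\le(c_1-1)R$ with $\omega(r)$ sufficiently small in terms of $c_0,c_1,\zeta$. For a small $t>0$ put

$$t_i=c_1^it,\qquad\varphi_i=\gamma\omega(t_i),\qquad u_0=p_0=p.$$

Then $\varphi_{i-1}\le\varphi_i\le c_1\varphi_{i-1}$. Write $\vartheta_i=\angle(p,u_i)$. For $i=1,2,\dots$, as long as

$$\vartheta_{i-1}+4\varphi_i\le\vartheta^*,\tag{5.3}$$

choose a unit vector $\nu_i$ orthogonal to $p$ and $u_{i-1}$. This is possible because $n\ge3$. Set

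$$u_i=\cos\varphi_i\,u_{i-1}+\sin\varphi_i\,\nu_i,\qquad p_i=\cos2\varphi_i\,p+\sin2\varphi_i\,\nu_i.$$

Then $\vartheta_i\le\vartheta^*$, and

$$\cos\vartheta_i=\prod_{l=1}^i\cos\varphi_l\le\exp\Big(-\tfrac12\sum_{l=1}^i\varphi_l^2\Big).$$

Since (1.5) fails,

$$\sum_{i\ge1,\ t_i\le r}\varphi_i^2\ge\frac{\gamma^2}{\log c_1}\int_t^{r/c_1}\frac{\omega(\xi)^2}\xi\,d\xi\to\infty\qquad(t\to0).$$

So, for small $t$, (5.3) first fails at an index $N\ge2$ with $t_N\le r$.

Let $p_N$ be obtained by rotating $p$ away from $u_{N-1}$ through the angle $4\varphi_N$. Put $s^i=t_iu_i$ for $i<N$. Properties (i) and (ii) hold.

The angle between $p_N$ and $u_{N-1}$ is $\vartheta_{N-1}+4\varphi_N\in(\vartheta^*,\pi/2)$. The angle between $p_{N-1}$ and $u_{N-1}$ is smaller, being at most $\vartheta_{N-1}+2\varphi_{N-1}$. Thus $(p_{N-1}-p_N)^Ts^{N-1}>0$, and (iv) holds.

*The matrices.* Lemma 5.3 gives (iii) for $i=0$. Fix $1\le i<N$. The radius is $t_i$. Write

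$$\varphi=\varphi_i,\qquad u=u_{i-1},\qquad y=p_{i-1}-p_i,\qquad b=y/t_{i-1},\qquad\beta=b^Tp_i.$$

The secant equation reads $Bu=b$. Implied constants below depend only on $c_1$ and $\zeta$.

We have $\|y\|\le4\varphi$ and $y^Tp_i=-\|y\|^2/2$, so $\beta=O(\varphi^2/t_i)$. If $i=1$, then $y^Tu=1-\cos2\varphi$. If $i\ge2$, then

$$y^Tu=(\cos2\varphi_{i-1}-\cos2\varphi)\cos\vartheta_{i-1}+\sin2\varphi_{i-1}\sin\varphi_{i-1}.$$

In both cases $y^Tu$ lies between two positive constant multiples of $\varphi^2$.

Put $u'=u-\beta s^i=u+O(\varphi^2)$. By (5.3), $\angle(p_i,u')\le\vartheta_{i-1}+3\varphi<\vartheta^*$. Let $q$ be the orthogonal projection of $u'$ onto the plane spanned by $p_i$ and $u_i$. Then $\angle(p_i,q)<\vartheta^*$. Since $\|q-u'\|\le\|u_i-u'\|$, we also have $q=u+O(\varphi)$.

Write $q=\xi_1u_i+\xi_2p_i$, and let $c=p_i^Tu_i\in(0,1)$. Direct calculation gives

$$(1-c^2)\xi_2=p_i^Tu-c\,u_i^Tu=-\sin^2\varphi\,(2\cos^2\varphi-\cos2\varphi\cos\vartheta_{i-1})<0.$$

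As $c\xi_1+\xi_2=p_i^Tq>0$, we get $\xi_1>0$. Therefore

$$s^i=\alpha p_i+\tau q\qquad\text{with }\alpha,\tau>0.$$

Since $p_i^Tq>0$, both $\alpha$ and $\tau\|q\|$ are less than $t_i$.

Let $w$ be the vector in this plane with $w\perp p_i$ and $(p_i+w)\perp q$. Then $\|w\|=\cot\angle(p_i,q)>\zeta$. Also $(p_i+w)\perp u'$, so

$$(p_i+w)^Tu=\beta(p_i+w)^Ts^i=\alpha\beta.$$

Since $\alpha\beta^2=O(\varphi^4/t_i)$, the number $u^Tb-\alpha\beta^2$ is at least a positive constant times $\varphi^2/t_i$. Thus Lemma 5.2 applies with $p_i$ in place of $p$.

With the matrix (5.2), the procedure reaches $z_1=\alpha p_i$ and does not stop there. Its next direction, $-w+\|w\|^2p_i$, is a positive multiple of $q$. We have

$$e^Tq=b^Tq=\frac{y^Tu+y^T(q-u)}{t_{i-1}}=O(\varphi^2/t_i).$$

So $q^TBq=O(\varphi^2/t_i)$ for small $\epsilon$. On the ray $z_1+\tau'q$, the model is minimized at $\tau'=p_i^Tq/q^TBq$. This is at least a positive constant times $t_i/\varphi^2$, and hence exceeds $\tau$. The procedure therefore returns the boundary step $s^i$.

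Finally, the predicted reduction is at most $p_i^Ts^i\le p^Ts^i+2\varphi t_i$, while $p^Ts^i\ge t_i\cos\vartheta^*$. This proves (iii) for small $\varphi$. ∎

**Theorem 5.2** Let $n\ge2$, and suppose that $\omega(t)/t\to\infty$ as $t\to0$. If (2.6) is replaced by the rule $\Delta_{k+1}\in[\Delta_k,c_1\Delta_k]$ of [5], then the conclusion of Theorem 5.1 holds, whether or not $\omega$ satisfies (1.5).

**Proof** Take $\Delta_k\equiv1$. We construct a round with $N=2$. Choose a small $r\in(0,R/2)$, and put $\varphi=\gamma\omega(r)$ and $\vartheta=\vartheta^*-\varphi/2$. Take orthonormal vectors $d,d'$ with $p=\sin\vartheta\,d+\cos\vartheta\,d'$. For $t>0$ put

$$K=\frac{\gamma\omega(t)}t,\qquad s^0=tp,\qquad p_1=p-tKd,\qquad s^1=rd'+\frac{p_1^Tp}Kd.$$

Let $p_2$ be obtained by rotating $p$ away from $s^1$ through the angle $\varphi$.

As $t\to0$ with $r$ fixed, we have $K\to\infty$, $tK\to0$, $p_1\to p$ and $s^1\to rd'$. Hence $\angle(p,s^1)$ and $\angle(p_1,s^1)$ tend to $\vartheta$, while $\angle(p_2,s^1)\to\vartheta^*+\varphi/2$. Properties (i), (ii) and (iv) follow for small $t$. Lemma 5.3 gives (iii) for $s^0$.

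For $s^1$, define $B$ on $\operatorname{span}\{d,d'\}$ by $Bp=Kd$ and $Bs^1=p_1$, and let it be the identity on the orthogonal complement. The first equation is the secant equation. The matrix is symmetric because $Kd^Ts^1=p_1^Tp$. It is positive definite for small $t$ because

$$p^TBp=K\sin\vartheta\to\infty,\qquad p^TBs^1\to1,\qquad(s^1)^TBs^1\to r\cos\vartheta.$$

Since $\|B\|=O(K)$, we have $Bp_1/K=d-tBd\to d$. Therefore $z_1\to0$ and $w_1\to-p+d/\sin\vartheta$, a vector of norm $\cot\vartheta>\zeta$. The procedure continues, and its second iteration reaches the exact solution $s^1$ of the two-dimensional system. The predicted reduction is $p_1^Ts^1/2<p^Ts^1$, which proves (iii). Lemma 5.1 completes the proof. ∎

**Remark 5.1** For $M\ge1$, the lower limit in Theorem 3.1 cannot be replaced by a limit. Take $f(x)=x^2/2$ on $R$, $\Delta_0=2$, $f_k^r=F_k$, and

$$x_{2i}=(-1)^i(1+2^{-i}),\qquad x_{2i+1}=(-1)^i2^{-i-2},\qquad B_k=\frac{x_k}{x_k-x_{k+1}}\in(0,2).$$

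Steps $2i$ and $2i+1$ both have length $1+3\cdot2^{-i-2}$, so all steps are interior. For even $k$, $B_k\ge1$ gives $r_k\ge1$. For $k=2i+1$, the numerator of (2.3) is at least $2^{-i-1}$ and the denominator is at most $2^{-i-2}$. All steps are accepted, yet $|g_{2i}|>1$ for every $i$.

## References

[1] CONN A R, GOULD N I M, TOINT P L. Trust-region methods. Philadelphia: SIAM, 2000.

[2] NOCEDAL J, YUAN Y. Combining trust region and line search techniques. In: Advances in nonlinear programming. Dordrecht: Kluwer, 1998: 153-175.

[3] GRIPPO L, LAMPARIELLO F, LUCIDI S. A nonmonotone line search technique for Newton's method. SIAM J Numer Anal, 1986, 23: 707-716.

[4] DENG N Y, XIAO Y, ZHOU F J. Nonmonotonic trust region algorithm. J Optim Theory Appl, 1993, 76: 259-285.

[5] MO J T, YAN S C, LIU C Y. A nonmonotonic trust region algorithm with line search for unconstrained optimization. Guangxi Sciences, 2006, 13(2): 96-101, 108.

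[6] DAI Y H, ZHANG H C. Adaptive two-point stepsize gradient algorithm. Numer Algorithms, 2001, 27: 377-385.

[7] POWELL M J D. On the global convergence of trust region algorithms for unconstrained minimization. Math Program, 1984, 29: 297-303.

[8] TOINT P L. Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. IMA J Numer Anal, 1988, 8: 231-252.

[9] LECONTE G, ORBAN D. Complexity of trust-region methods with potentially unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

[10] DIOUANE Y, HABIBOULLAH M L, ORBAN D. Complexity of trust-region methods in the presence of unbounded Hessian approximations. Cahier du GERAD G-2024-43, 2024.

[11] DIOUANE Y, HABIBOULLAH M L, KHOUNA A, ORBAN D. Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness. arXiv:2609.33238, 2026.

[12] DAI Y H. Convergence properties of the BFGS algorithm. SIAM J Optim, 2002, 13: 693-701.

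[13] LIU B, WANG Z, WEN Z, YUAN Y, ZHANG L. On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

[14] STEIHAUG T. The conjugate gradient method and trust regions in large scale optimization. SIAM J Numer Anal, 1983, 20: 626-637.

[15] TOINT P L. Towards an efficient sparsity exploiting Newton method for minimization. In: Sparse matrices and their uses. London: Academic Press, 1981: 57-88.

[16] MORÉ J J. The Levenberg-Marquardt algorithm: implementation and theory. In: Lecture Notes in Mathematics 630. Berlin: Springer, 1978: 105-116.

[17] LI D H, FUKUSHIMA M. A modified BFGS method and its global convergence in nonconvex minimization. J Comput Appl Math, 2001, 129: 15-35.

[18] HESTENES M R, STIEFEL E. Methods of conjugate gradients for solving linear systems. J Res Nat Bur Standards, 1952, 49: 409-436.

[19] ZHOU L, WALKER H F. Residual smoothing techniques for iterative methods. SIAM J Sci Comput, 1994, 15: 297-312.

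[20] DENNIS J E, MORÉ J J. A characterization of superlinear convergence and its application to quasi-Newton methods. Math Comp, 1974, 28: 549-560.
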